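# Hardness of predicting a neural network for second-order cone programming to constant accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

The state of the distance-penalty neural network for a convex program converges to an optimal solution. When there are many optimal solutions, we ask whether a digital computer can tell, even roughly, which one is reached. For second-order cone programs with rational data, we prove that this problem is PSPACE-complete under quasi-polynomial-time reductions, already at a fixed accuracy. A quantified Boolean formula of length $N$ is transformed, in time $N^{O(\log N)}$, into a cone program whose feasible set lies in the unit ball. Every state starting within $1/500$ of the origin stops in finite time. Its first coordinate ends at or above $1/500$ if the formula is true, and at or below $-1/500$ otherwise. In contrast, for convex quadratic programs over polytopes in the unit ball, the limit can be computed within $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$. The hardness proof makes the network carry out an interactive proof.

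**Keywords:** Neurodynamic optimization, second-order cone programming, terminal state, hardness of approximation, convergence in finite time.

## 1. Introduction

We study the convex program

$$\begin{array}{ll}\text{minimize} & f(x)\\ \text{subject to} & x\in\Omega,\end{array}\tag{1}$$

where $f$ is convex and differentiable and $\Omega$ is nonempty, convex and compact. Qin et al. (2016) solve it with the recurrent neural network

$$\dot x(t)\in-\partial F_\lambda(x(t)),\qquad F_\lambda=f+\lambda d_\Omega .\tag{2}$$

Here $d_\Omega$ is the distance to $\Omega$, and the time constant is normalized to one.

Networks of this kind go back to Tank & Hopfield (1986) and Kennedy & Chua (1988), and were proposed as an alternative to digital algorithms. Their convergence is well understood. Forti et al. (2006) obtained convergence rates for linear and quadratic programs from a nonsmooth Łojasiewicz inequality. Qin et al. (2016) treated general constraint sets and showed that, for subanalytic data, an exponent below $1/2$ gives convergence in finite time. Langlois et al. (2026) recently integrated the constrained steepest descent dynamics of convex quadratic programs in finitely many explicit pieces.

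These results do not say how difficult it is to identify the limit. The question matters for the comparison with digital algorithms, since the limit is the output of the network. A circuit is read with bounded precision, so we ask for the output only up to a fixed fraction of the size of $\Omega$.

Hardness of prediction is known for several other dynamics. Šíma & Orponen (2003) simulate polynomial-space computation by symmetric Hopfield networks, whose energy is nonconvex. Fearnley & Savani (2015) prove PSPACE-completeness for the simplex method, and Balaji et al. (2019) prove EXPTIME-completeness for value iteration. Chatziafratis et al. (2019) prove PSPACE-hardness for online gradient descent, where the loss changes from step to step.

Network (2) presents a further obstacle. It descends a single convex function, so the distance between two states never increases. An answer stored in a tiny displacement cannot be amplified afterwards. In fact, for quadratic programs over polytopes, prediction to constant accuracy takes polynomial time (Theorem 3.2).

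Our main result, Theorem 3.1, shows that second-order cone constraints change this. Prediction to constant accuracy becomes PSPACE-hard under quasi-polynomial-time reductions, even for a linear objective and with convergence in finite time. The proof has three parts.

1. A decreasing sequence of exponentially many polytopes, described by a Boolean circuit, is realized up to an exponentially small error by the sublevel sets of one cone program of polynomial size.
2. Variables of different scales play the prover in the protocol of Shamir (1992) and Shen (1992), while time plays the verifier's coins. The constant gap of the protocol becomes a constant average force on one coordinate.
3. A bounded curve in additional variables supplies the time and makes the whole system the descent of one convex function.

Convex functions with prescribed sublevel sets are a known source of counterexamples; see Bolte et al. (2010) and Bolte & Pauwels (2022). The point of the first part is the polynomial size. The use of interactive proofs for hardness of approximating stochastic problems goes back to Condon et al. (1997). Other borrowed ideas are credited where they occur.

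Section 2 collects the tools. Section 3 formulates the problem and states the theorems. Section 4 constructs the hard programs, and Section 5 gives conclusions. Three proofs are deferred to the Appendix.

## 2. Preliminaries

The Euclidean norm is $\|\cdot\|$, the projection onto a closed convex set $C$ is $\pi_C$, and $v^+$ is the coordinatewise positive part. A *dyadic interval* is a set of nonnegative integers of the form $\{a2^i,\dots,(a+1)2^i-1\}$. Rational numbers are encoded as binary fractions.

### 2.1. Cone programs and lifted polytopes

**Definition 2.1.** Problem (1) is a *cone program* if $f$ is linear and $\Omega$ is given by linear inequalities and constraints $u^2\le vw$, $v\ge0$, $w\ge0$, where $u,v,w$ are affine functions. All data are rational. A *lifted polytope* is a coordinate projection of a bounded polyhedron given by rational inequalities.

Products of lifted polytopes, and convex hulls of their unions, have descriptions computable in time polynomial in the total input size (Balas (1998)).

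We also use the error bound of Hoffman (1952). If a point violates each inequality of a feasible rational system of length $N$ by at most $\eta$, then it is within $2^{\operatorname{poly}(N)}\eta$ of the solution set.

The next lemma uses a primal–dual device of Tarasov & Vyalyi (2008).

**Lemma 2.1.** *For an integer $e\ge1$, the relation $u=2^{-e}v$ can be expressed by cone constraints with auxiliary variables, of total size polynomial in the binary length of $e$. The auxiliary variables can be chosen bounded by $|v|$.*

PROOF. Write $v$ as a difference of nonnegative variables and expand $e$ in binary. It then suffices to treat $v\ge0$ and the factors $\epsilon_j=2^{-2^j}$. We have

$$u\ge\epsilon_{j+1}v\iff u\geq 0\text{ and }\exists u':\ u'^2\le uv,\ \ u'\ge\epsilon_jv,$$

$$u\le\epsilon_{j+1}v\iff\exists v',s\ge0:\ v'^2\le4vs,\ \ u+s\le\epsilon_jv'.$$

For the forward implications take $u'=\epsilon_jv$, $v'=2\epsilon_jv$ and $s=\epsilon_j^2v$. The first converse is immediate. The second follows from $2\epsilon_j\sqrt{vs}-s\le\epsilon_j^2v$. Each line makes one recursive call, and $\epsilon_0=1/2$. ∎

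### 2.2. Interactive proofs

We use closed prenex quantified Boolean formulas with a matrix in conjunctive normal form, in which each variable occurs at most three times. Any quantified formula can be brought to this form in polynomial time. For the last condition, replace the occurrences of a variable by innermost existential copies, tied to it by a cycle of implications. Deciding truth is PSPACE-complete.

**Lemma 2.2** (Shamir (1992); Shen (1992)). *Consider such a formula with $n$ variables and truth value $\chi\in\{0,1\}$. Put $m=n(n+3)/2$. Let $q$ be prime, and let $\mathcal P$ be the set of univariate polynomials of degree at most three over $\mathbb F_q$. For $\rho\in\mathbb F_q^m$ there are maps $\alpha_i:\mathcal P\to\mathbb F_q$, polynomials $P_i^*\in\mathcal P$ and a value $\omega(\rho)$ such that*

$$\alpha_1(P_1^*)=\chi,\qquad \alpha_{i+1}(P_{i+1}^*)=P_i^*(\rho_i)\quad(1\le i<m),\qquad \omega(\rho)=P_m^*(\rho_m).\tag{3}$$

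*Both $\alpha_i$ and $P_i^*$ depend only on $\rho_1,\dots,\rho_{i-1}$. The maps $\alpha_i$ and $\omega$ are computable in polynomial time.*

This is Shen's protocol with degree reduction. The $P_i^*$ are the honest messages, and (3) lists the verifier's tests. The bound on occurrences gives the bound on degrees. Our reduction never computes the $P_i^*$.

### 2.3. Almost orthogonal vectors

We need many almost orthogonal vectors, with small linear programs that certify this property.

**Lemma 2.3.** *Let $n\geq2$ be even and $p$ prime. For $0\le a<2^{2^n}$ there are unit vectors $c_a$ and lifted polytopes $S_a$ in the unit ball of $\mathbb R^{p^{n+1}}$, computable from $a$ in time $p^{O(n)}$, such that $\{0,c_a\}\subseteq S_a$ and, for all $b>a$,*

$$S_b\subseteq S_a,\qquad 0\le\langle c_a,y\rangle\le n/p\quad(y\in S_b).$$

The proof is in Appendix 6.1. This lemma is the only source of superpolynomial size in the reduction.

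## 3. Problem formulation and neural network model

Let $M$ be the optimal set of (1). We always assume $\lambda>L_f:=\max_\Omega\|\nabla f\|$. Convexity gives

$$F_\lambda(x)\ge f(\pi_\Omega(x))+(\lambda-L_f)d_\Omega(x),\tag{4}$$

so $M$ is also the set of minimizers of $F_\lambda$.

**Lemma 3.1.** *Every initial point determines a unique state of (2), and this state converges to a point of $M$. The function $F_\lambda$ is nonincreasing along it, and the distance between any two states is nonincreasing. A state starting in $\Omega$ stays in $\Omega$. For every $y$ and almost every $t$,*

$$\frac12\frac{d}{dt}\|x(t)-y\|^2\le F_\lambda(y)-F_\lambda(x(t)).\tag{5}$$

PROOF. Except for invariance, these are standard properties of convex subgradient flows (Brézis (1973); Bruck (1975)). Outside $\Omega$, put $v=(x-\pi_\Omega(x))/d_\Omega(x)$. Monotonicity of $\nabla f$ gives

$$\frac d{dt}d_\Omega(x)=-\langle\nabla f(x),v\rangle-\lambda\le L_f-\lambda<0,$$

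which proves invariance. ∎

**Definition 3.1.** The limit $\tilde x=\lim_{t\to\infty}x(t)$ is the *terminal state*.

**Theorem 3.1.** *A quantified Boolean formula of length $N$ can be transformed deterministically, in time $N^{O(\log N)}$, into a cone program with the following properties. The set $\Omega$ lies in the unit ball, $f$ is a coordinate function, and for every $\lambda>1$:*

*(i) every state of (2) converges in finite time;*

*(ii) if $\|x(0)\|\le1/500$, then $\tilde x_1\ge1/500$ when the formula is true, and $\tilde x_1\le-1/500$ when it is false.*

The proof occupies Section 4. The corresponding upper bounds are as follows.

**Theorem 3.2.** *Suppose that $\Omega$ and $x(0)$ lie in the unit ball. Let the program, $\lambda$ and $x(0)$ be rational, of total length $N$, and let $0<\varepsilon<1$. A point within $\varepsilon$ of the terminal state can be computed*

*(i) in time polynomial in $N$ and $1/\varepsilon$, if $f$ is convex quadratic and $\Omega$ is given by linear inequalities;*

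*(ii) in space polynomial in $N$ and $\log(1/\varepsilon)$, for cone programs.*

The proof is in Appendix 6.2.

**Remark 1.** Distinguishing the two outcomes in Theorem 3.1 is therefore PSPACE-complete under quasi-polynomial-time reductions. No quasi-polynomial-time algorithm predicts the terminal state within $1/1000$, unless every problem in PSPACE has such an algorithm. Under the same assumption, no efficiently computable selection rule describes the output of the network to that accuracy.

The next theorem lets us prescribe the sublevel sets of a cone program. Call nonempty polytopes $C_0\supseteq C_1\supseteq\dots\supseteq C_K$ a *succinct chain* if

$$C_k=\{x:\ \exists\xi,\ \ A_k(1,x,\xi)^T\ge0,\ \ \|(x,\xi)\|_\infty\le R\},$$

where $R\ge1$ is an integer and a given Boolean circuit computes the integer matrix $A_k$ from the binary digits of $k$. The input consists of the circuit and of $K$ and $R$ in binary.

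**Theorem 3.3.** *Given a succinct chain and a rational $\epsilon>0$, one can construct in polynomial time a cone program in variables $(x,u)$, whose objective $f$ is a coordinate of $u$, with the following properties. There are levels $\max_\Omega f=f_0>f_1>\dots>f_K=\min_\Omega f$ such that*

*(i) $\|u\|\le\epsilon$ on $\Omega$;*

*(ii) every $x\in C_k$ has a lift $(x,u)\in\Omega$ with $f=f_k$;*

*(iii) if $(x,u)\in\Omega$ and $f\le f_k$, then $d_{C_k}(x)\le\epsilon$;*

*(iv) for $\lambda>1$, the Łojasiewicz exponent of $F_\lambda$ is zero at every optimal solution, and every state converges in finite time.*

The proof is in Appendix 6.3. To locate the terminal state of this program, we compare the state with a sequence of our choice.

**Lemma 3.2.** *Let $0=k(0)\le k(1)\le\dots\le k(J)=K$ and $\hat x_j\in C_{k(j)}$. Suppose that, for $0\le j<J$,*

$$\|x-\hat x_{j+1}\|^2-\|x-\hat x_j\|^2\le\eta_j\qquad\text{for all }x\in C_{k(j)}.\tag{6}$$

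*For the program of Theorem 3.3, the terminal state reached from $(\hat x_0,0)$ is within*

$$2\epsilon+\Big(\sum_j\eta_j+J\epsilon\,(2\operatorname{diam}C_0+4\epsilon)\Big)^{1/2}$$

*of $(\hat x_J,0)$.*

PROOF. Lift $\hat x_j$ to $\hat p_j\in\Omega$ at level $f_{k(j)}$. Start the network at $\hat p_0$, and let $p_j$ be the first point of the state at level $f_{k(j)}$. Between $p_j$ and $p_{j+1}$ the objective is at least $f(\hat p_{j+1})$. Hence (5) gives

$$\|p_{j+1}-\hat p_{j+1}\|\le\|p_j-\hat p_{j+1}\|.$$

The left side of (6) is affine in $x$, with Lipschitz constant at most $2\operatorname{diam}C_0$. By properties (i) and (iii),

$$\|p_j-\hat p_{j+1}\|^2\le\|p_j-\hat p_j\|^2+\eta_j+2\epsilon\operatorname{diam}C_0+4\epsilon^2 .$$

Sum over $j$, and note that $p_J$ is the terminal state. Replacing $\hat p_0$ by $(\hat x_0,0)$ and $\hat p_J$ by $(\hat x_J,0)$ costs at most $\epsilon$ each. ∎

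## 4. Cone programs with hard terminal states

Fix a formula as in Lemma 2.2. By adding unused variables, we assume that $m$ exceeds the length of the formula and a sufficiently large absolute constant. Constants in $O(\cdot)$ are absolute.

Choose a prime $q\in[m^2,2m^2]$ and a power of two $G\in[m^{10},2m^{10}]$. Set

$$B=m+1,\qquad T_m=G^3,\qquad T_{i-1}=qG^2T_i,\qquad J=G^2T_0,\qquad\Delta=1/J.$$

Then $\log J=O(m\log m)$.

### 4.1. A gradient sequence that evaluates the formula

Let $\Sigma$ be the set of nonnegative vectors indexed by $\mathcal P$ with sum at most one. Take $w\in[0,1]$ and $\mu_1,\dots,\mu_m\in\Sigma$. For $\rho\in\mathbb F_q^m$ define measures on $\mathbb F_q$ as follows.

- $\mathrm{out}_0$ has mass $w$ at $1$ and mass $1-w$ at $0$.
- For $1\le i\le m$, $\mathrm{in}_i$ and $\mathrm{out}_i$ are the images of $\mu_i$ under $P\mapsto\alpha_i(P)$ and $P\mapsto P(\rho_i)$, respectively.
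- $\mathrm{in}_{m+1}$ is the unit mass at $\omega(\rho)$.

Put

$$\Psi_\rho(w,\mu)=\sum_{i=0}^m\|(\mathrm{in}_{i+1}-\mathrm{out}_i)^+\|_1 .$$

This function is convex and piecewise linear, and every coordinate of every subgradient lies in $[-1,1]$. On the stated domain, $0\le\Psi_\rho\le B$. Moreover, $\Psi_\rho(w,0)=1$.

At step $j\in\{0,\dots,J\}$, the *epoch* is $e(j)=\lfloor j/T_0\rfloor$ and the coins are $\rho_i(j)=\lfloor j/T_i\rfloor\bmod q$. Each epoch $e$ has its own registers $\mu_{e,1},\dots,\mu_{e,m}$. Choose powers of two $s_i$ with

$$\Delta T_{i-1}/G\le s_i^2<4\Delta T_{i-1}/G,$$

and use the Euclidean coordinates $z=(w,(s_i\mu_{e,i})_{e,i})$. With these scales, register $i$ adapts while the first $i-1$ coins are fixed, but is too slow to follow coin $i$. Note that $\sum_i s_i^2=O(G^{-3})$.

For an interval $I$ of steps, let $Z_I$ be the polytope defined by $w\in[0,1]$, $\mu_{e,i}\in\Sigma$, and $\mu_{e,i}=0$ whenever epoch $e$ misses $I$. Write $Z=Z_{\{0,\dots,J\}}$, so that $\|z\|^2\le2$ on $Z$. Define

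$$\Phi_j(z)=\Psi_{\rho(j)}(w,\mu_{e(j),1},\dots,\mu_{e(j),m})\quad(j<J),\qquad\Phi_J=0.$$

These functions have a common Lipschitz constant $L$ with

$$\Delta L^2\le\Delta\Big(1+q^4\sum_is_i^{-2}\Big)\le G^{-3}.\tag{7}$$

Start from $z_0=(1/2,0)$, and let

$$z_{j+1}=\pi_{Z_{\{j+1\}}}(z_j-\Delta g_j),\qquad g_j\in\partial\Phi_j(z_j).$$

We use the usual inequality for online gradient descent (Zinkevich (2003)). For every $z\in Z$,

$$\|z-z_{j+1}\|^2-\|z-z_j\|^2\le2\Delta\big(\Phi_j(z)-\Phi_j(z_j)\big)+\zeta_j,\qquad\sum_j\zeta_j=O(1/G),\tag{8}$$

where $\zeta_j$ does not depend on $z$. Indeed, within an epoch the projection agrees with $\pi_Z$, so $\zeta_j=\Delta^2L^2$ suffices. At each of the $G^2$ changes of epoch the old registers are also erased, which adds at most $\sum_is_i^2$.

**Lemma 4.1.** *The first coordinate of $z_J$ satisfies $(w_J-\chi)^2=O(1/m)$.*

PROOF. Let $z_j^*$ have $w=\chi$, unit masses at the honest messages $P_i^*$ in the registers of epoch $e(j)$, and zero in the other registers. By (3), $\Phi_j(z_j^*)=0$.

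Registers of index $i$ in $z_j^*$ change only at multiples of $T_{i-1}$. Each change affects at most two of them, and increases the squared distance to a point of $Z$ by at most $4s_i^2$. The total increase is at most $4\sum_i s_i^2J/T_{i-1}\le16m/G$. Summing (8) with $z=z_j^*$ gives

$$(w_J-\chi)^2+2\Delta\sum_{j<J}\Phi_j(z_j)\le\frac14+O(m/G).\tag{9}$$

We next bound the losses from below. In the $i$th term of $\Psi_\rho$, keep only the coordinate at the common value of the corresponding test in (3). Regrouping by registers yields

$$\Phi_j(z_j)\ge|w_j-\chi|-\sum_{i=1}^m\mu_i^{(j)}\{P\ne P_i^*:\ P(\rho_i)=P_i^*(\rho_i)\},\tag{10}$$

where $\mu_i^{(j)}$ is the current register of index $i$ in $z_j$.

Fix $i$ and divide the steps into consecutive runs of length $qT_i$. During a run, the epoch and $P_i^*$ are fixed, and $\rho_i$ takes every value equally often. A polynomial $P\ne P_i^*$ agrees with $P_i^*$ at no more than three points.

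In one step, $\mu_i^{(j)}$ moves by at most $\Delta q^2/s_i^2$ in Euclidean norm, hence by at most $\Delta q^4/s_i^2$ in $\ell_1$ norm. During a run it therefore moves by at most $q^4/G$ in $\ell_1$ norm. So the $i$th term subtracted in (10) has average at most $3/q+q^4/G=O(m^{-2})$.

Finally, $|w_{j+1}-w_j|\le\Delta$, so $|w_j-\chi|\ge(1/2-j\Delta)^+$. Thus

$$\Delta\sum_{j<J}\Phi_j(z_j)\ge\frac18-O(1/m).$$

Inserting this in (9) proves the lemma. ∎

### 4.2. A bounded clock

The losses $\Phi_j$ depend on time. We now encode time by a curve whose motion approaches all its later points by a definite margin. Its construction by scales is in the style of the snowflake embeddings of Assouad (1983).

Apply Lemma 2.3 with $2^{2^n}>J$, $n=O(\log m)$ and $p\in[nG^3,2nG^3]$. This takes time $m^{O(\log m)}$ for each index, and the inner products in that lemma are at most $G^{-3}$.

The clock has a block for each pair $(\ell,\nu)$, where $\ell$ is a power of two with $G^3\le\ell\le4J$ and $\nu\in\{0,1/2\}$. There are $O(m\log m)$ blocks. For $t\in[0,J]$ write $t/\ell+\nu=a+\theta$, with $a$ an integer and $0\le\theta<1$. We call $a$ the *cell* of $t$, and set

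$$\gamma^{\ell,\nu}(t)=\cos\frac{\pi\theta}{2}\,c_a+\sin\frac{\pi\theta}{2}\,c_{a+1}.$$

Let $b_\ell=G^2$ if $\ell\le4T_0$, and $b_\ell=1$ otherwise. Choose powers of two $A_\ell$ with $4\Delta\ell b_\ell\le A_\ell^2<16\Delta\ell b_\ell$, and put

$$\gamma(t)=(A_\ell\gamma^{\ell,\nu}(t))_{\ell,\nu}.$$

Summing two geometric series gives $\sum_\ell A_\ell^2\le256$. Define $r^*$ by

$$\frac{\Delta}{r^*}=\sum_{\ell,\nu}A_\ell^2\Big(\frac{\pi}{2\ell}\Big)^2,$$

and compute an integer $r$ with $|r-r^*|\le1$. Then $r$ is of order $G$, and $rB\le G^2$.

For a dyadic interval $I\subseteq\{0,\dots,J\}$, we define a lifted polytope $Q_I=\prod_{\ell,\nu}A_\ell Q_I^{\ell,\nu}$. Let $a$ be the cell of $\min I$ in the block concerned.

- If $\ell<G^3|I|$, call the block *fine* and put $Q_I^{\ell,\nu}=2S_a$.
- Otherwise call it *coarse*. Then $I$ lies in one cell. Compute rational approximations, within $1/\ell$, of the two trigonometric coefficients at $\min I$. Let $Q_I^{\ell,\nu}$ consist of all $\xi c_a+\xi'c_{a+1}$ with $\xi,\xi'\in[0,1]$ within $4|I|/\ell$ of these approximations.

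We have $\gamma(j)\in Q_I$ for $j\in I$. We also have $Q_{I'}\subseteq Q_I$ for dyadic $I'\subseteq I$. It suffices to check this when $I'$ is a half of $I$. If the block is coarse for both, the approximations differ by at most $\pi|I|/(4\ell)+2/\ell\le2|I|/\ell$, which is the difference of the radii. The other cases follow from Lemma 2.3. Finally,

$$\|y\|^2\le8\sum_\ell A_\ell^2\le2048\qquad(y\in Q_I).\tag{11}$$

Call $I$ *$k$-admissible* if $\min I\ge k$ and either $|I|=1$ or $\min I-k\ge G^4|I|$. Call a step $j$ *regular* if no multiple of $G^3/2$ is within distance $G^2$ of it. The irregular steps form a fraction $O(1/G)$ of all steps. Put

$$D_j(y)=\|y-\gamma(j)\|^2-\|y-\gamma(j+1)\|^2 .$$

**Lemma 4.2.** *Let $0\le j<J$ and $k\ge j-rB$. Let $I$ be $k$-admissible, $y\in Q_I$, and $h=\min I-j$. Then:*

*(i) $D_j(y)\ge-2\Delta(B+1)$;*

*(ii) if $h\le G^2$ and $j$ is regular, then $|I|=1$ and $D_j(y)\ge2\Delta\big(\min\{h/r,B\}-O(1/m)\big)$;*

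*(iii) if $G^2<h\le T_0$, then $D_j(y)\ge2\Delta B$;*

*(iv) if $h>T_0$, then $D_j(y)\ge2\Delta$.*

PROOF. We have $h\ge-rB$. If $|I|>1$, then $h\ge G^4|I|-rB\ge3G^3|I|$. Cell boundaries are integers, so the interval $(j,j+1)$ lies in one cell of each block. We evaluate

$$D_j(y)=2\int_j^{j+1}\langle\gamma'(t),y-\gamma(t)\rangle\,dt$$

block by block.

In a coarse block, $y$ differs from $\gamma(j+h)$ by $O(A_\ell G^{-3})$. Treating the $c_a$ as orthonormal, and replacing $t$ by $j$, changes the integrand by $O(A_\ell^2G^{-3}/\ell)$. In a fine block, $h>3\ell$, so Lemma 2.3 bounds the whole integrand by the same amount. Since $A_\ell^2/\ell\le16\Delta G^2$, we obtain

$$D_j(y)=\sum_{\ell,\nu}\frac{\pi A_\ell^2}{\ell}\,\kappa_{\ell,\nu}+O(\Delta/m).\tag{12}$$

Here $\kappa_{\ell,\nu}$ is computed with orthonormal $c_a$. It is the inner product of the forward unit tangent at $j$ with the point at $j+h$. Thus:

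- it equals $\sin(\pi h/2\ell)$ if $j$ and $j+h$ are in the same cell;
- it is a product of two nonnegative cosines if $j+h$ is in the next cell;
- it is zero if $j+h$ is in a later cell, which includes all fine blocks.

In every case $|\kappa_{\ell,\nu}|\le\pi|h|/2\ell$, since a chord is no longer than its arc.

If $h\ge0$, all terms of the sum in (12) are nonnegative. If $h<0$, the sum is at least $2\Delta h/r^*\ge-2\Delta Br/r^*$. This proves (i).

In case (ii), $|I|=1$ by the first paragraph, and $j$ and $j+h$ share a cell in every block. Since $|h|/\ell\le1/G$, the sum equals $2\Delta(h/r)(1+O(1/G))$. As $h/r\ge-B$, assertion (ii) follows.

Suppose now that $h>G^2$. For each $\ell$, one of the two shifts places $j$ in the first half of its cell. If also $h\le\ell/2$, that block has $\kappa_{\ell,\nu}=\sin(\pi h/2\ell)\ge h/\ell$.

If $h\le G^3/2$, choose $\ell=G^3$. Its term is at least $4\pi\Delta G$. Otherwise choose the largest power of two $\ell\le4h$. Its term is at least $\pi\Delta b_\ell$, and $b_\ell=G^2$ when $h\le T_0$. These bounds exceed those in (iii) and (iv) by more than the error in (12). ∎

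### 4.3. The proof of Theorem 3.1

For $-rB\le k\le J$ define

$$C_k=\operatorname{conv}\bigcup_{I\ k\text{-admissible}}Q_I\times Z_{k,I},\qquad
Z_{k,I}=\begin{cases}\{z\in Z_{\{j\}}:\ r\Phi_j(z)\le j-k\},& I=\{j\},\\ Z_I,&|I|>1.\end{cases}$$

Thus a point with a larger loss must have a more advanced clock to belong to $C_k$.

**The chain is succinct.** The sets $C_k$ decrease with $k$, and all contain $(\gamma(J),z_J)$. Because $Q_I$ and $Z_{k,I}$ increase with $I$, only maximal admissible intervals are needed. There are $O(G^4)$ of each length: the parent of such an interval either leaves $\{0,\dots,J\}$ or starts before $k+2G^4|I|$.

A description of $C_k$ is therefore computable from $k$ in time $m^{O(\log m)}$, and hence by a circuit of that size. After shifting the index by $rB$ and padding the descriptions, we have a succinct chain. Apply Theorem 3.3 with $\epsilon=J^{-2}$. This gives assertion (i) of Theorem 3.1.

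**The comparison sequence.** Put $\hat x_j=(\gamma(j),z_j)$, $k(0)=-rB$, and

$$k(j)=\min_{j\le j'\le J}\big(j'-\lceil r\Phi_{j'}(z_{j'})\rceil\big)\qquad(1\le j\le J).$$

Then $k(j)$ is nondecreasing, $k(J)=J$, $j-rB\le k(j)\le j$, and $\hat x_j\in C_{k(j)}$.

For regular $j$ we claim that

$$k(j)\ge j-r\Phi_j(z_j)-1.\tag{13}$$

Indices $j'>j+rB$ contribute more than $j$ to the minimum. For $j\le j'\le j+rB$, the loss function and the epoch are unchanged. By (7), the loss along the sequence changes by at most $G^{-3}\le1/r$ per step there. This proves (13).

**Verification of (6).** The left side of (6) is affine, so it suffices to take $x=(y,z)\in Q_I\times Z_{k(j),I}$ with $I$ being $k(j)$-admissible. By (8), that side is at most

$$-D_j(y)+2\Delta\big(\Phi_j(z)-\Phi_j(z_j)\big)+\zeta_j.\tag{14}$$

For irregular $j$, Lemma 4.2(i) bounds (14) by $O(B\Delta)+\zeta_j$. For regular $j$, put $h=\min I-j$ and distinguish three cases.

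*Case 1: $h\le G^2$.* Then $I=\{j+h\}$ and $\Phi_{j+h}=\Phi_j$. The definition of $Z_{k(j),I}$ and (13) give

$$r\Phi_j(z)\le j+h-k(j)\le h+r\Phi_j(z_j)+1.$$

Hence $\Phi_j(z)-\Phi_j(z_j)\le\min\{h/r,B\}+1/r$. By Lemma 4.2(ii), (14) is at most $O(\Delta/m)+\zeta_j$.

*Case 2: $G^2<h\le T_0$.* Since $0\le\Phi_j\le B$ on $Z$, Lemma 4.2(iii) bounds (14) by $\zeta_j$.

*Case 3: $h>T_0$.* The interval $I$ misses the epoch of $j$. The registers of that epoch vanish in $z$, so $\Phi_j(z)=1$. Lemma 4.2(iv) bounds (14) by $\zeta_j$.

Consequently (6) holds with $\sum_j\eta_j=O(1/m)+O(B/G)=O(1/m)$.

**Conclusion.** By (11) and $\|z\|^2\le2$, every $C_k$ lies in the ball of radius $46$. Lemmas 3.2 and 4.1 show that the terminal state reached from $(\hat x_0,0)$ has $w=\chi+O(m^{-1/2})$.

Move the origin to a rational point within $1/m$ of $(\hat x_0,0)$, and shrink all coordinates by the factor $100$. The feasible set now lies in the unit ball, and the states are rescaled in the same way, up to a change of time unit. Take the coordinate corresponding to $w$ as the first one. The state starting at the origin then has

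$$\tilde x_1=\frac{\chi-1/2}{100}+O(m^{-1/2}).$$

By Lemma 3.1, moving the initial point by at most $1/500$ moves the terminal state by at most $1/500$. Assertion (ii) follows because $m$ is large. ∎

**Remark 2.** The difficulty does not lie in finding an approximate optimal solution. Before the final change of coordinates, $(\gamma(J),(w,0),0)$ is within $\epsilon$ of an optimal solution for every $w\in[0,1]$. What is hard is the choice among these solutions.

**Remark 3.** Cone constraints enter only through Lemma 2.1. Hence Theorem 3.1 also holds for linear programs whose coefficients may contain factors $2^{-e}$ with $e$ written in binary. This is consistent with Theorem 3.2(i), where all numbers are written out as fractions.

## 5. Conclusions

For convex quadratic programs over polytopes, the output of network (2) can be predicted efficiently to any fixed relative accuracy. For second-order cone programs, prediction to one fixed accuracy is PSPACE-complete under quasi-polynomial-time reductions. The hard programs have Łojasiewicz exponent zero, and their answer is the same on a ball of initial points of fixed radius.

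The result is a worst-case statement. Our programs contain doubly exponentially small scales, and we claim neither a short settling time nor stability under perturbation of the data. We also leave open whether the reduction can be made polynomial. A polynomial-size version of Lemma 2.3 would suffice.

## 6. Appendix

### 6.1. The proof of Lemma 2.3

PROOF. We use a local relaxation, as in linear programming decoding (Feldman et al. (2005)), of a multilinear polynomial code.

Place the $2^n$ binary digits of $a$ at the leaves of a complete binary tree. For a leaf $v$, let $g_v^a$ be its digit. For a node $v$ of height $i\geq1$ with children $v0,v1$, define

$$g_v^a(\rho,t)=g_{v0}^a(\rho)+t\,g_{v1}^a(\rho),\qquad\rho\in\mathbb F_p^{i-1},\quad t\in\mathbb F_p .$$

Consider the following polytope of size $p^{O(n)}$. It has a probability vector $\mu_{v,\rho}$ on $\mathbb F_p$ for each node $v$ of height $i$ and each $\rho\in\mathbb F_p^i$. For $i\ge1$ and $\rho\in\mathbb F_p^{i-1}$, it also has a probability vector $\theta_{v,\rho}$ on $\mathbb F_p^2$. The marginals of $\theta_{v,\rho}$ are $\mu_{v0,\rho}$ and $\mu_{v1,\rho}$. For every $t$, its image under $(u,u')\mapsto u+tu'$ is $\mu_{v,(\rho,t)}$.

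The *output* of a point of this polytope is $y=p^{-n/2}(\mu_{\mathrm{root},\rho})_\rho$, which is nonnegative and has norm at most one. Unit masses at the values $g_v^a(\rho)$ give a point of the polytope. Let $c_a$ be its output.

For a dyadic interval $I$, let $S(I)$ be the set of outputs obtained when the leaves for the common leading digits of $I$ carry the corresponding unit masses. Put

$$S_b=\operatorname{conv}\Big(\{0\}\cup\bigcup_{I\subseteq[b,\,2^{2^n})}S(I)\Big).$$

At most $2^n$ maximal intervals are needed. The assertions on size and inclusion follow.

Fix $a<b$ and a point with output $y\in S(I)$, where $\min I\geq b$. Let $\operatorname{agr}(v)$ be the average over $\rho$ of the mass of $\mu_{v,\rho}$ at $g_v^a(\rho)$. Two distinct pairs $(u,u')$ give the same value of $u+tu'$ for at most one $t$. Therefore

$$\operatorname{agr}(v)\le\min\{\operatorname{agr}(v0),\operatorname{agr}(v1)\}+1/p.$$

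Since $a\notin I$, some leaf has agreement zero. Thus $\langle c_a,y\rangle=\operatorname{agr}(\mathrm{root})\le n/p$, and this extends to $S_b$ by convexity. ∎

### 6.2. The proof of Theorem 3.2

PROOF. We combine the error estimate of Nochetto et al. (2000) with growing step sizes. Put $F=F_\lambda-\min F_\lambda$ and $s=\lceil\varepsilon^{-2}\rceil$. It suffices to achieve an error $O(\varepsilon)$.

Choose $\tau_0=2^{-\operatorname{poly}(N)}/s$ with $\tau_0F(x(0))\le1/s$. Set $\tau_k=2^{\lfloor k/s\rfloor}\tau_0$, $t_k=\sum_{i<k}\tau_i$, $y_0=x(0)$, and

$$y_{k+1}=\arg\min_y\Big\{F(y)+\frac{\|y-y_k\|^2}{2\tau_k}\Big\}.$$

Then $v_k=(y_k-y_{k+1})/\tau_k\in\partial F(y_{k+1})$. The values $F(y_k)$ are nonincreasing, and $\sum_k\tau_kF(y_{k+1})\le d_M(y_0)^2/2\le2$.

Let $y(t)$ be the linear interpolant. On $[t_k,t_{k+1}]$, the subgradient inequalities at $x(t)$ and $y_{k+1}$ give

$$\begin{aligned}\frac12\frac d{dt}\|x-y\|^2&\le F(y)-F(y_{k+1})+\langle v_k,y_{k+1}-y\rangle\\&\le\frac{t_{k+1}-t}{\tau_k}\big(F(y_k)-F(y_{k+1})\big).\end{aligned}$$

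Integration and summation by parts yield, for all $k$,

$$\|x(t_k)-y_k\|^2\le\tau_0F(y_0)+\sum_{i\ge1}\tau_{is-1}F(y_{is})\le\frac1s+\frac1s\sum_{i\ge0}\tau_iF(y_{i+1})\le\frac3s .$$

Let $g=\min\{F(x):d_M(x)\ge\varepsilon\}>0$. By (5), $F(x(t))\le2/t$. For $t>2/g$ we thus have $d_M(x(t))<\varepsilon$, and then $\|x(t)-\tilde x\|\le2\varepsilon$. So $O(s\log(2+1/(g\tau_0)))$ steps suffice. The steps are nonexpansive maps, so rounding errors at most add up.

(i) Let $Q$ be the quadratic part of $f$, and let $x^*$ be an optimal solution of polynomial length. Then

$$f(x)-f(x^*)=\langle\nabla f(x^*),x-x^*\rangle+(x-x^*)^TQ(x-x^*).$$

Both terms are nonnegative on $\Omega$. The set $M$ is cut out of $\Omega$ by $Q(x-x^*)=0$ and $\langle\nabla f(x^*),x-x^*\rangle\le0$. Also $\lambda-L_f\ge2^{-\operatorname{poly}(N)}$, because $L_f$ is attained at a vertex.

Hoffman's bound and (4) now give $g\ge2^{-\operatorname{poly}(N)}\varepsilon^2$, so the number of steps is polynomial. Each step is a strongly convex problem whose objective can be evaluated by convex quadratic programming. The ellipsoid method solves it to the required accuracy in polynomial time (Grötschel et al. (1988)).

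(ii) We use two facts about first-order formulas over the reals with a bounded number of quantifier alternations (Renegar (1992); Basu et al. (2006)). Their truth is decidable in polynomial space. A positive number defined by such a formula of length $n$ is at least $2^{-2^{\operatorname{poly}(n)}}$.

The second fact applies to $g$, so the number of steps is at most exponential in a polynomial of $N$ and $\log(1/\varepsilon)$. Polynomially many digits therefore suffice for each iterate. Each $\tau_k$ has a short defining formula by repeated squaring. By the first fact, the digits of the next iterate are computable in polynomial space. ∎

### 6.3. The proof of Theorem 3.3

We first build a linear system that may contain factors $2^{-e}$ with $e$ in binary. Its basic component recovers the digits of an integer from two bounds on orders of magnitude. It adapts the folding construction of Ben-Tal & Nemirovski (2001). A related recursion across scales appears in Allamigeon et al. (2018).

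**Lemma 6.1.** *Let $\beta\ge2$ be a power of two, and let a Boolean circuit with input $a\in\{0,\dots,2^n-1\}$ be given. There is a homogeneous linear system of polynomial size in nonnegative variables, including $E,W,H$ and a splitting $W=W_{l,0}+W_{l,1}$ for each wire $l$, with these properties.*

*(i) For every input $a$, it has a solution in $[0,1]$ with $(E,W,H)=(1,\beta^{-a},\beta^{-2a})$, in which $W_{l,b}=W$ when wire $l$ has value $b$.*

*(ii) If a solution satisfies $E\le\Lambda\beta^a$ and $H\le\Lambda\beta^{-a}$, then $W_{l,b}\le2^s\Lambda/\beta$ whenever wire $l$ does not have value $b$ on input $a$. Here $s$ is polynomial in the circuit size and independent of $\beta$.*

PROOF. Put $a_n=a$. For $l=n,\dots,1$, let $c=2^l-1$ and $a_{l-1}=\min\{a_l,c-a_l\}$. Let the $l$th Gray digit be $1$ if $a_l\ge2^{l-1}$, and $0$ otherwise. A small circuit converts these digits to the binary digits of $a$, so we may take them as input wires $1,\dots,n$.

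With $(E_n,H_n)=(E,H)$, impose

$$E_{l-1}\le E_l,\qquad \beta^{-c}E_{l-1}\le H_l,\qquad H_{l-1}\le H_l+\beta^{-c}E_l,$$

$$W_{l,1}\le\beta^{-2^{l-1}}E_l,\qquad \beta^{1-2^{l-1}}W_{l,0}\le H_l .$$

For (i), take $E_l=W\beta^{a_l}$ and $H_l=W\beta^{-a_l}$. Under the hypothesis of (ii), downward induction gives

$$E_l\le2^{n-l}\Lambda\beta^{a_l},\qquad H_l\le2^{n-l}\Lambda\beta^{-a_l}.$$

The last two constraints then bound the mass on the wrong value of each Gray digit by $2^n\Lambda/\beta$.

Write the circuit with NAND gates. For a gate with inputs $l,l'$ and output $o$, impose

$$W_{o,1}\le W_{l,0}+W_{l',0},\qquad W_{o,0}\le W_{l,1},\qquad W_{o,0}\le W_{l',1}.$$

Correct wire values satisfy these inequalities. Each gate at most doubles the bound on the wrong masses. ∎

PROOF OF THEOREM 3.3. Choose $n$ with $2^n\ge K+2$, and set $C_k=C_K$ for $K<k<2^n$. Write $k_1\dots k_n$ for the binary digits of $k$, most significant first. Let $\beta$ be a large power of four, fixed below. For $0\le i\le n$ put

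$$[k]_i=\sum_{l\le i}k_l8^{i-l},\qquad\beta_i=\beta^{8^{n-i}},\qquad w_i(k)=\beta_i^{-[k]_i}=\prod_{1\le l\le i}\beta_l^{-k_l}.$$

The numbers $\phi_k=w_n(k)^2$ decrease strictly from $\phi_0=1$. Since $\prod_{l>i}\beta_l\le\beta_i^{1/7}$,

$$\beta_i^{-1/2}w_i(k)^2\le\phi_k\le w_i(k)^2.\tag{15}$$

Let $k^{(i)}$ have digits $k_1\dots k_i10\dots0$ for $i<n$, and let $k^{(n)}=k$.

**The constraints.** Introduce a height $\phi\in[0,1]$ and vectors $X_i,U_i,V_i$ of the same dimension as $(1,x)$. We call the first coordinate of such a vector its *mass*. Require that every coordinate of these vectors is bounded in absolute value by $R$ times the mass. Impose

$$X_0=(1,x),\qquad X_{i-1}=U_i+V_{i-1},\qquad X_i=U_i+\beta_i^{-1}V_{i-1}\quad(1\le i\le n),\qquad V_n=X_n.\tag{16}$$

For each $i=0,\dots,n$ add a copy of the system of Lemma 6.1, with base $\beta_i$ and $3n$ input bits. On input $[k]_i$, its circuit computes the matrix $A_{k^{(i)}}$ and, if $i\ge1$, the digit $k_i$. In this copy:

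- $E=1$, the variable $W$ is the mass of $X_i$, and $\beta_i^{-1/2}H\le\phi$;
- if $i\geq1$, the mass of $U_i$ is the variable for value $0$ of the wire carrying $k_i$.

Next introduce $v=(V_i,\xi_i)$, with every coordinate $v_t$ bounded in absolute value by $R$ times the mass of $V_i$. Write the entries of $A_{k^{(i)}}$ as differences of binary integers. The inequalities $A_{k^{(i)}}v\ge0$ are then linear in the products of a bit and a coordinate. Replace the product of the bit on wire $l$ and $v_t$ by a variable $v_{t,l}$, subject to

$$|v_{t,l}|\le RW_{l,1},\qquad|v_t-v_{t,l}|\le RW_{l,0},\tag{17}$$

and impose the resulting linear inequalities. Finally, bound all variables by $R$.

**Proof of (ii).** Let $x\in C_k$. Take $\phi=\phi_k$ and $X_i=w_i(k)(1,x)$. If $k_i=0$, take $U_i=X_{i-1}$ and $V_{i-1}=0$. If $k_i=1$, take $U_i=0$ and $V_{i-1}=X_{i-1}$. Then (16) holds.

Use the solutions of Lemma 6.1(i), which are compatible with $\phi$ by (15). Whenever $V_i\ne0$, we have $k^{(i)}\le k$ and hence $x\in C_{k^{(i)}}$. This supplies $\xi_i$, and the true products satisfy (17).

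**Proof of (iii).** Take any solution with $\phi\le\phi_k$. By (15), Lemma 6.1(ii) applies to copy $i$ with $a=[k]_i$ and $\Lambda=\beta_i^{1/2}w_i(k)$. Every wrong mass in this copy is at most $\eta\,w_i(k)$, where $\eta=2^s\beta^{-1/2}$.

By (17), each $v_{t,l}$ is within $R\eta\,w_i(k)$ of the true product. Let $\mathcal K_j=\mathbb R_+(\{1\}\times C_j)$. Hoffman's bound shows that $V_i/w_i(k)$ is within $\Gamma\eta$ of $\mathcal K_{k^{(i)}}$. Here and below, $\Gamma$ denotes a factor $2^{\operatorname{poly}}$ independent of $\beta$.

Put $Y_i=X_i/w_i(k)$. From (16),

$$Y_{i-1}-Y_i=\begin{cases}(1-\beta_i^{-1})\,V_{i-1}/w_{i-1}(k),&k_i=0,\\(\beta_i^{-1}-1)\,U_i/w_i(k),&k_i=1.\end{cases}$$

In the first case $k^{(i-1)}>k$, so this vector is within $\Gamma\eta$ of $\mathcal K_k$. In the second case the mass of $U_i$ is a wrong mass, so the vector has norm at most $\Gamma\eta$. Also $Y_n$ is within $\Gamma\eta$ of $\mathcal K_k$. Since $\mathcal K_k$ is a convex cone,

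$$(1,x)=Y_n+\sum_{i=1}^n(Y_{i-1}-Y_i)$$

is within $\Gamma\eta$ of it. As $C_k$ is bounded, $d_{C_k}(x)\le\Gamma\eta$. Choose $\beta$, of polynomial binary length, so that this is at most $\epsilon$.

**The cone program and (i).** Add the constraint $\phi\ge\phi_K$. Replace every term with a factor $2^{-e}$ by a new variable using Lemma 2.1, and bound the new variables. Then multiply all variables other than $x$ by a rational $\delta>0$ of polynomial length, small enough for (i). Take $f=\delta\phi$ and $f_k=\delta\phi_k$. Properties (ii) and (iii) are preserved.

**Proof of (iv).** Let $\Omega'$ be the compact convex set obtained by omitting $\phi\ge\phi_K$. By the proof of (ii), it contains a point at the level $f_{K+1}:=\delta\phi_{K+1}<f_K$. The segment from any $p\in\Omega$ to this point crosses the level $f_K$ at a point of $M$. Hence

$$d_M(p)\le\frac{\operatorname{diam}\Omega'}{f_K-f_{K+1}}\,\big(f(p)-f_K\big).$$

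Together with (4), this gives $F_\lambda-f_K\ge c\,d_M$ everywhere, for some $c>0$. Thus every subgradient outside $M$ has norm at least $c$, which means that the Łojasiewicz exponent is zero. By (5), $d_M(x(t))$ decreases at rate at least $c$ until it vanishes, and the state then stops. ∎
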